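\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{eg}{Example}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ctw}{\operatorname{ctw}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\tab}{\operatorname{tab}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sh}[1]{\langle #1\rangle}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathcal{P}}

\title{A Dichotomy for Functional Constraints\\ with Invertible or Recursive Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\em Functional constraints} can make a constraint satisfaction problem easy even when its constraint graph has large treewidth. We determine when this happens for {\em definitional} patterns of constraints. These include all patterns in which each variable is determined by at most one constraint, with cycles allowed. They also include all triangular systems, whose constraints may be functional on every variable, as linear equations are. Any non-functional constraints may be added. Consider a recursively enumerable class of definitional patterns, with constraints given by tables of bounded arity or by circuits of any arity. We prove that the problem is W[1]-hard if the class has unbounded {\em closure treewidth}. Bounded closure treewidth is known to give polynomial time, so this is a dichotomy. Clique embeddings, which copy values into variables, do not suffice for the proof. Our reduction perturbs a copying solution into a linear code. We also show that, with two unrestricted definitions per variable, bounded closure treewidth is no longer necessary for polynomial time.
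\end{abstract}

\section{Introduction}

Many variables of a Constraint Satisfaction Problem (CSP) are functions of other variables. They name subexpressions, partial sums, or the successive states of a process. The constraint that introduces such a variable is {\em functional} on it: values for the other variables of the constraint leave it at most one value. Often the constraint is invertible as well. The equation $z=x+y$ is written to define $z$, but it is functional on all three variables.

\citet{ZY11} showed how to remove binary functional constraints by variable substitution. Their algorithm completely solves a CSP whose variables are all reachable from one variable along functional constraints, however dense the constraint graph is. They also defined substitution for non-binary constraints, and observed that it becomes expensive there. This raises a basic question. Suppose we know the scopes of the constraints, and the variables on which each is functional. We call this information a {\em pattern}. Which patterns guarantee that the problem can be solved efficiently, by substitution or by any other method?

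For bounded arity and no functional constraints the answer is bounded treewidth, assuming $\mathrm{FPT}\neq\mathrm{W[1]}$ \citep{GSS01,Gro07}. In the presence of functions, \citet{Adl08} found a weaker sufficient condition, bounded {\em closure treewidth}. It allows large bags in a tree decomposition, provided that a few variables determine each bag.

We prove the converse of Adler's theorem for {\em definitional} patterns. In such a pattern each variable has at most one definition, and any further functional property must be one that holds when the non-recursive definitions are generic linear equations. This covers arbitrary recursive definitions, triangular systems of invertible constraints, and the bi-functional and single-root networks of Zhang and Yap. Every recursively enumerable class of definitional patterns of unbounded closure treewidth is W[1]-hard, whether constraints are tables of bounded arity or circuits of any arity (Theorem~\ref{th:main}). Under $\mathrm{FPT}\neq\mathrm{W[1]}$, one algorithm that combines substitution with local consistency therefore solves every tractable class of this kind. The result is quantitative: every definitional pattern of closure treewidth at least a constant times $m^2\log^3m$ can simulate every binary CSP with $m$ constraints, with a fixed polynomial increase in domain size (Theorem~\ref{th:sim}).

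Two difficulties have to be overcome. With recursive definitions there may be no free variable at all, so information must be stored on cycles, and the cycles compete for variables. We handle this with a maximum fractional cycle packing. Invertibility is the more serious difficulty. The usual reductions copy each value of a hard instance into a connected set of variables. Invertible constraints can force every copied value into more than half of all variables (Example~\ref{eg:had}). We first solve the copying problem with invertibility ignored, and then perturb the solution into a generic linear code. The perturbation mixes the messages, but we show that two such codes can be chosen so that their errors cancel exactly.

Section~\ref{sec:prelim} defines patterns and closure treewidth, and Section~\ref{sec:algo} gives the algorithm. Section~\ref{sec:route} routes values through a pattern of large width. Section~\ref{sec:sim} makes the routing invertible and proves the dichotomy. Section~\ref{sec:beyond} treats repeated relation symbols and shows that some restriction on patterns is needed. We review earlier work in Section~\ref{sec:related} and close in Section~\ref{sec:conclusion}.

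\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base two, $[k]=\{1,\dots,k\}$, and $d$ is the size of the largest domain. A constraint $c_S$ on a set $S$ of variables is {\em functional on} $v\in S$ if no two of its tuples differ only at $v$.

\begin{definition}
A {\em pattern} $P$ consists of a finite set $V$ of variables, a finite list of nonempty subsets of $V$ called {\em scopes}, and a set of {\em marks} $(S,v)$, where $S$ is a scope and $v\in S$. An {\em instance} of $P$ gives a finite domain to each variable and a constraint $c_S$ to each scope, such that $c_S$ is functional on $v$ for every mark $(S,v)$.
\end{definition}

The {\em arity} of $P$ is the largest size of a scope. Its {\em constraint graph} $G$ joins two variables if they share a scope. Domains are listed explicitly. Constraints are given either by tables or by Boolean circuits that test membership. For a class $\PP$ of patterns, $\mathrm{CSP}(\PP)$ is the problem of deciding whether an input, promised to be an instance of a given $P\in\PP$, has a solution. Its parameter is the size of $P$.

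A set $X\subseteq V$ is {\em closed} if $S-\{v\}\subseteq X$ implies $v\in X$ for every mark $(S,v)$. We write $\cl(X)$ for the least closed superset of $X$, and
\[
\rho(B)=\min\{|X| : X\subseteq V,\ B\subseteq\cl(X)\}.
\]
A {\em tree decomposition} of $G$ is a tree of subsets of $V$, called bags, such that each edge lies in a bag and the bags containing any one variable form a nonempty subtree. Every clique, and hence every scope, lies in a bag. The next definition transcribes that of \citet{Adl08} to patterns.

\begin{definition}
The {\em closure treewidth} $\ctw(P)$ is the least $w$ such that $G$ has a tree decomposition with $\rho(B)\le w$ for every bag $B$.
\end{definition}

\begin{eg}
Let $s_i=s_{i-1}+x_i$ for $i\in[n]$. For each $i$, define $n$ further variables as functions of $(s_{i-1},x_i)$, and put an arbitrary constraint on each pair of them. The treewidth is at least $n-1$, and substituting all definitions creates constraints on $n+1$ variables. The bags $\cl(\{s_{i-1},x_i\})$ show that the closure treewidth is at most $2$.
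\end{eg}

A {\em selection} chooses at most one mark $(S,v)$ for each variable $v$. If one is chosen, then $v$ is {\em defined}, $S$ is its {\em definition}, and $\inn(v)=S-\{v\}$. Otherwise $v$ is {\em free}. The digraph $\Delta$ has an arc $u\to v$ for each $u\in\inn(v)$. A variable is {\em recursive} if it lies on a directed cycle of $\Delta$. Free and recursive variables are {\em sources}, and the others are {\em gates}. Deleting the arcs that enter sources leaves an acyclic digraph $\Delta_0$. Let $\kappa(B)$ be the largest number of vertex-disjoint paths in $\Delta_0$ from sources to $B$. Paths may have length zero.

\begin{definition}
Given a selection, a mark $(S,v)$ is {\em implied} if $\kappa(S-\{v\})=\kappa(S)$. A pattern is {\em definitional} if it has a selection under which every unselected mark is implied.
\end{definition}

Property~\ref{pr:generic} will show that implied marks hold when the gates compute generic linear functions. Unmarked scopes are not restricted in any way.

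\begin{property}
The following patterns are definitional.
\begin{enumerate}
\item Patterns with at most one mark per variable.
\item {\em Triangular} patterns: the marked scopes can be ordered so that each has a marked variable that occurs in no earlier one. Their other marks are arbitrary.
\item Patterns with scopes of size two in which every marked scope is marked on both variables, or in which $\cl(\{v\})=V$ for some $v$.
\end{enumerate}
\end{property}

\begin{proof}
In case 1, select every mark.

In case 2, select the stated mark of each marked scope. Then $\Delta$ is acyclic. Let $(S,u)$ be unselected, where $S$ is the definition of $v$. Take $\kappa(S)$ disjoint paths to $S$, and stop each at its first variable in $S$. None contains $v$, because $v$ is not a source and $\inn(v)\subseteq S$. If one ends at $u$, prolong it to $v$. This gives $\kappa(S)$ disjoint paths to $S-\{u\}$.

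In case 3, select the marks along outward directed spanning trees, one for each connected component of the marked scopes. Every marked scope lies in one tree, and every nonempty subset of a tree has $\kappa=1$.
\end{proof}

Besides Menger's theorem and the minimax theorem, the hardness proof uses three published results. Here $c_1$ and $c_2$ are absolute constants.

\begin{description}
\item[Cycle packing \citep{Sey95}.] A {\em fractional packing} gives nonnegative weights to the directed cycles of a digraph, with total weight at most $1$ through each vertex. If every fractional packing has total weight at most $k$, then some set of at most $c_1k\log^2(k+2)$ vertices meets all directed cycles. (Seymour's bound is the stronger $O(k\log k\log\log k)$.)
\item[Line embedding \citep{Bou85,LLR95}.] For every pseudometric $\delta$ on $p\ge2$ points there is a real function $\varphi$ with $|\varphi(y)-\varphi(z)|\le\delta(y,z)$ for all $y,z$, and
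$\sum_{y,z}\delta(y,z)\le c_2\log p\,\sum_{y,z}|\varphi(y)-\varphi(z)|$.
\item[Chevalley's theorem.] Over an algebraically closed field, if a morphism of irreducible varieties has Zariski dense image, then the image contains a nonempty open set.
\end{description}

\section{Solving Problems of Bounded Closure Treewidth}
\label{sec:algo}

For a fixed $w\ge1$, the algorithm {\tt Closure\_Consistency} has three steps.
\begin{enumerate}
\item For each $X\subseteq V$ with $|X|\le w$, compute the table $\tab(X)$ of all assignments to $\cl(X)$ that satisfy the constraints with scope inside $\cl(X)$.
\item While an assignment in some $\tab(X)$ agrees on $\cl(X)\cap\cl(Y)$ with no assignment in some $\tab(Y)$, delete it.
\item Accept if and only if no table is empty.
\end{enumerate}
Step 1 is substitution: it expresses every variable of $\cl(X)$ through $X$. Tractability of bounded closure treewidth is due to \citet{Adl08}. We include a proof in the style of \citet{CD05}, since Section~\ref{sec:beyond} needs it.

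\begin{proposition}
\label{pr:algo}
For fixed $w$, {\tt Closure\_Consistency} runs in polynomial time. It decides every instance of every pattern $P$ with $\ctw(P)\le w$.
\end{proposition}

\begin{proof}
An assignment to $X$ has at most one extension in $\tab(X)$. We find it by following the marks and scanning one domain at each step. There are polynomially many tables, each of size at most $d^w$, so the time is polynomial.

The restrictions of a solution are never deleted. Conversely, suppose that no table becomes empty. Take a rooted tree decomposition with bags $B_t\subseteq\cl(X_t)$, where $|X_t|\le w$. Starting at the root, choose for each $t$ an assignment in $\tab(X_t)$ that agrees with the choice at its parent. The restrictions of these assignments to the bags fit together. The resulting assignment is a solution, because every scope lies in a bag.
\end{proof}

\section{Routing Values Through Definitions}
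\label{sec:route}

Fix a pattern and a selection. The constructions of this section respect only the selected marks. A defined variable can hold a copy of a value if one of its arguments holds that value. This suggests the following notion.

\begin{definition}
A {\em carrier} is a nonempty set $W\subseteq V$, connected in $G$, such that $\inn(v)\cap W\neq\emptyset$ for every defined $v\in W$.
\end{definition}

We shall show that large closure treewidth provides many carriers with little overlap. The first step deals with recursion. We choose a set $F$ of recursive variables, each with its own share of the cycles, and treat them as if they were free. Given $F$, a {\em root} is a variable that is free or belongs to $F$. For $X\subseteq V$, let
\[
\sh{X}=\{v : \text{every path in $\Delta$ from a root to $v$ meets $X$}\}.
\]
This set contains $X$ and grows with $X$. Put $g(k)=k+2c_1k\log^2(2k+2)$.

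\begin{proposition}
\label{pr:roots}
There are a set $F$ and, for each $a\in F$, a random directed cycle $C_a$ of $\Delta$ through $a$, such that
\begin{enumerate}
\item $\sum_{a\in F}\Pr[v\in C_a]\le2$ for every variable $v$, and
\item $\rho(\sh{X})\le g(|X|)$ for every $X\subseteq V$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a fractional packing $\lambda$ of maximum total weight in $\Delta$. Initially all cycles are unassigned. While some variable $a$ lies on unassigned cycles of total weight at least $1/2$, put $a$ into $F$ and assign these cycles to $a$. Draw $C_a$ from the cycles assigned to $a$, with probabilities proportional to their weights. A cycle $C$ is assigned at most once and is drawn with probability at most $2\lambda_C$. This proves 1.

For 2, let $U=\sh{X}-X$. No member $v$ of $U$ is a root, so $v$ is defined, and $\inn(v)\subseteq\sh{X}$. An assigned cycle contains a root. If it avoids $X$, it therefore avoids $\sh{X}$. Hence the assigned cycles that meet $U$ all meet $X$, and their total weight is at most $|X|$.

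Let $\lambda'$ be any fractional packing in $\Delta[U]$. Remove from $\lambda$ the assigned cycles that meet $U$, and add $\lambda'/2$. The result is a fractional packing, because the unassigned cycles put weight less than $1/2$ on each variable. By the maximality of $\lambda$, the total weight of $\lambda'$ is at most $2|X|$. Seymour's theorem gives a set $Y\subseteq U$ of size at most $g(|X|)-|X|$ such that $\Delta[U-Y]$ is acyclic. Going through $U-Y$ in topological order, we obtain $\sh{X}\subseteq\cl(X\cup Y)$.
\end{proof}

Fix this $F$. A {\em semi-carrier} is defined like a carrier, except that members of $F$ need not have an argument in the set. The union of two intersecting semi-carriers is a semi-carrier.

\begin{definition}
A set $Z\subseteq V$ is {\em linked} if, for all disjoint $A,B\subseteq Z$ and all $X\subseteq V$ with $|X|<|A|=|B|$, some component of $G-\sh{X}$ meets both $A$ and $B$.
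\end{definition}

\begin{proposition}
\label{pr:linked}
Let $q\ge2$. If there is no linked set of size $q$, then $\ctw(P)\le g(2q)$.
\end{proposition}

\begin{proof}
We may assume $|V|\ge q$. Call a bag {\em small} if it lies in $\sh{Y}$ for some $Y$ with $|Y|\le2q$. By Proposition~\ref{pr:roots}, it suffices to find a tree decomposition with small bags. Write $N(K)$ for the set of neighbours of $K$ outside $K$. We prove the following by induction on $|K|$, and apply it to $K=V$ and $Y=\emptyset$.
\begin{quote}
If $K\ne\emptyset$ and $N(K)\subseteq\sh{Y}$ with $|Y|<q$, then $G[K\cup N(K)]$ has a tree decomposition with small bags whose top bag contains $N(K)$.
\end{quote}
Extend $Y$ to a set $Z$ of size $q$ that meets $K$. Let $A,B,X$ witness that $Z$ is not linked. The top bag is
\[
Q=(K\cup N(K))\cap\sh{Z\cup X}.
\]
It is small, contains $N(K)$, and meets $K$. Let $K'$ be a component of $G[K-Q]$. Then $|K'|<|K|$ and $N(K')\subseteq Q$. The set $K'$ lies in a component $L$ of $G-\sh{X}$. Since $L$ misses $A$ or $B$, the set $Y'=X\cup(Z\cap L)$ has size at most $|X|+q-|A|<q$.

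We claim that $N(K')\subseteq\sh{Y'}$. Suppose that a path from a root to some $v\in N(K')$ avoids $Y'$. It avoids $X$, so all its variables are outside $\sh{X}$. As $v$ is adjacent to $K'$, the path lies in $L$. It thus avoids $Z\cup X$, which contradicts $v\in Q$.

The induction hypothesis now applies to each $K'$. Attaching the resulting decompositions below $Q$ completes the proof.
\end{proof}

\begin{proposition}
\label{pr:menger}
Let $A,B$ be disjoint subsets of a linked set, with $|A|=|B|$. There are a bijection $\pi:A\to B$ and semi-carriers $W_a\supseteq\{a,\pi(a)\}$, for $a\in A$, such that each variable is in at most two of them.
\end{proposition}

\begin{proof}
Form a digraph with two nodes $v^-,v^+$ for each variable $v$, and these arcs:
\begin{itemize}
\item $v^-\to u^-$ and $u^+\to v^+$ for each $u\in\inn(v)$;
\item $r^-\to r^+$ for each root $r$;
\item $u^+\to v^-$ whenever $u$ and $v$ are adjacent in $G$.
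\end{itemize}
The variables on a path from $a^-$ to $b^+$ form a semi-carrier. Indeed, they are connected in $G$. If $v$ is not a root, then the successor of $v^-$ and the predecessor of $v^+$ on the path belong to variables in $\inn(v)$.

Delete fewer than $|A|$ nodes, and let $X$ be the set of their variables. There is a path from $A$ to $B$ in $G-\sh{X}$. Each variable $v$ on it is reached from a root by a path of $\Delta$ that avoids $X$. Following that path backwards and then forwards gives a walk from $v^-$ to $v^+$. Arcs of the third kind join these walks into one from $A^-$ to $B^+$ that uses no deleted node. By Menger's theorem there are $|A|$ node-disjoint paths from $A^-$ to $B^+$. They give $\pi$ and the sets $W_a$.
\end{proof}

We have no control over $\pi$. To connect prescribed pairs, we split each value into many parts and send the parts along different carriers.

\begin{proposition}
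\label{pr:wiring}
There are absolute integer constants $\Lambda$ and $c_3$ with the following property. Let $H$ be a graph with $t\ge2$ nodes and maximum degree at most $4$, and let $\ctw(P)\ge c_3t\log^3t$. Then the nodes of $H$ can be identified with distinct variables so that, for some even $J\ge2$, there are carriers $W_{e,j}$, for all edges $e$ of $H$ and $j\in[J]$, such that
\begin{enumerate}
\item $W_{e,j}$ contains both ends of $e$, and
\item each variable belongs to $W_{e,j}$ for at most $\Lambda J$ pairs $(e,j)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $s=2\lceil\log t\rceil$ and $p=st$. Note that $\log p\le s$. If $c_3$ is large enough, Proposition~\ref{pr:linked} gives a linked set of size $(s+1)t$. Split it into blocks $Z_0,\dots,Z_s$ of size $t$. Identify the nodes of $H$ with $Z_0$, and put $Z'=Z_1\cup\dots\cup Z_s$.

We first connect all pairs in $Z'$. Let $\ell$ be a probability distribution on $V$. For distinct $y,z\in Z'$, let $\delta(y,z)$ be the least value of $\ell(W)$ over the semi-carriers $W\supseteq\{y,z\}$. Such semi-carriers exist by Proposition~\ref{pr:menger}. With $\delta(z,z)=0$, this is a pseudometric. Take $\varphi$ from the line embedding theorem. Split $Z'$ into equal halves $A$ and $B$, with $\varphi\le\mu$ on $A$ and $\varphi\ge\mu$ on $B$ for some number $\mu$. Proposition~\ref{pr:menger} gives
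\[
\sum_{z\in Z'}|\varphi(z)-\mu|=\sum_{a\in A}\bigl(\varphi(\pi(a))-\varphi(a)\bigr)\le\sum_{a\in A}\ell(W_a)\le2.
\]
Summing over ordered pairs, we get $\sum|\varphi(y)-\varphi(z)|\le4p$, and so $\sum\delta(y,z)\le4c_2p\log p$. This holds for every $\ell$. By the minimax theorem there are random semi-carriers $U_{yz}\supseteq\{y,z\}$ with
\begin{equation}
\label{eq:flow}
\sum_{y\ne z}\Pr[v\in U_{yz}]\le4c_2\,p\log p\qquad\text{for every } v\in V.
\end{equation}
Put $U_{zz}=\emptyset$.

Next, for each $i\in[s]$, apply Proposition~\ref{pr:menger} to $Z_0$ and $Z_i$. This gives a bijection $\pi_i$ and semi-carriers $W^i_a$. For an edge $e=ab$ of $H$, choose $i\in[s]$ and $z\in Z'$ uniformly and independently, and let
\[
W_e=W_a^i\cup U_{\pi_i(a)z}\cup U_{\pi_i(b)z}\cup W_b^i .
\]
This is a semi-carrier containing $a$ and $b$. The map $(a,i)\mapsto\pi_i(a)$ is a bijection onto $Z'$, and each node of $H$ has degree at most $4$. So by (\ref{eq:flow}),
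\[
\sum_e\Pr[v\in W_e]\le\frac4s\cdot2s+\frac4{sp}\cdot4c_2\,p\log p\le8+16c_2 .
\]
For every $a\in F\cap W_e$, add to $W_e$ an independently drawn cycle $C_a$. This makes $W_e$ a carrier. By Proposition~\ref{pr:roots}, it at most triples the last bound. Let $\Lambda=\lceil3(8+16c_2)\rceil$.

We now have, for each edge, a distribution on the carriers containing its ends, with total probability at most $\Lambda$ on each variable. These conditions form a linear system with rational coefficients, so they have a rational solution. Let $J$ be an even common denominator, and list each carrier $J$ times its probability.
\end{proof}

\section{Simulating a CSP with Invertible Constraints}
\label{sec:sim}

If every mark is selected, copying values along these carriers already gives a reduction. Unselected marks rule this out. A constraint that copies one argument and ignores another is not functional on the ignored one. Nor can this be repaired by a better choice of carriers.

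\begin{eg}
\label{eg:had}
Take a variable $z_I$ for each nonempty $I\subseteq[n]$. For $|I|\ge2$ and $i=\max I$, take the scope $\{z_I,z_{I-\{i\}},z_{\{i\}}\}$, marked on all three variables. Add an unmarked scope on each pair $z_{\{i\}},z_{\{j\}}$. This pattern is triangular. Its closure treewidth is at least $n$: the variables $z_{\{i\}}$ share a bag, and the $2^n$ assignments $z_I=\sum_{i\in I}x_i$ over $\mathbb{F}_2$ show that fewer than $n$ variables cannot determine them.

If copying a value into a nonempty set $W$ is to respect all marks, then $V-W$ must be closed. So no marked scope meets $W$ in exactly one variable. It follows that $W$ contains some $z_{\{i\}}$. Take the largest such $i$. For each nonempty $I\subseteq[i-1]$, the set $W$ contains $z_I$ or $z_{I\cup\{i\}}$. Membership in $W$ is then preserved when indices above $i$ are added in increasing order. Hence $|W|\ge2^{n-1}>|V|/2$. If $k$ values are copied, some variable must hold more than $k/2$ of them.
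\end{eg}

We therefore let variables hold linear combinations of values. Let $\KK$ be the algebraic closure of $\mathbb{F}_2$. Topological terms refer to the Zariski topology. Fix a definitional pattern $P$ and a selection that witnesses this.

\subsection{Generic Linear Definitions}

Let $D\ge1$. Give each variable $v$ a vector $x_v\in\KK^D$, and give each gate $v$ an equation
\begin{equation}
\label{eq:gate}
x_v=\sum_{u\in\inn(v)}M_{vu}\,x_u ,
\end{equation}
where the $M_{vu}$ are $D\times D$ matrices. The vectors at the sources then determine all others. For $B\subseteq V$, let $L_B$ be the linear map from the source vectors to $x_B=(x_v)_{v\in B}$. Call the family $M=(M_{vu})$ {\em admissible} if $\rank L_{S-\{v\}}=D\kappa(S-\{v\})$ for every unselected mark $(S,v)$. The first part of the next property is a block form of the linear representation of gammoids \citep{Lin73}.

\begin{property}
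\label{pr:generic}
For each $B$ we have $\rank L_B\le D\kappa(B)$, with equality on a nonempty open set of families $M$. The admissible families form a nonempty open set. If $M$ is admissible and $(S,v)$ is an unselected mark, then the image of $L_S$ is functional on $v$.
\end{property}

\begin{proof}
By Menger's theorem, some set $Y$ of $\kappa(B)$ variables meets all paths of $\Delta_0$ from sources to $B$. By induction along $\Delta_0$, any variable that $Y$ separates from the sources is a linear function of $x_Y$. This proves the inequality. For equality, take $\kappa(B)$ disjoint paths, and let $M_{vu}$ be the identity on their arcs and zero elsewhere. Attaining the maximum rank is an open condition, and finitely many nonempty open subsets of an affine space have nonempty intersection.

Finally, let $M$ be admissible and $(S,v)$ unselected. Since the mark is implied,
\[
\rank L_S\le D\kappa(S)=D\kappa(S-\{v\})=\rank L_{S-\{v\}}.
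\]
So forgetting $x_v$ is injective on the image of $L_S$.
\end{proof}

\subsection{Cancelling the Interference}

Let $m\ge2$. Let $H$ be the graph with nodes $i\in[m]$ and $(i,k)\in[m]^2$ that consists of the following paths:
\[
\text{row } i:\ \ i,\,(i,1),\dots,(i,m);\qquad\quad
\text{column } k:\ \ (1,k),\dots,(m,k),\,k .
\]
Assume that $\ctw(P)$ is large enough for Proposition~\ref{pr:wiring} to apply to $H$. Fix the resulting $J$ and carriers, and set $D=\Lambda J$.

For each pair $(e,j)$ with $v\in W_{e,j}$, reserve one coordinate $x_v[e,j]$ of $x_v$. The other coordinates are {\em spare}. Each coordinate of a defined variable $v$ gets one {\em copying equation}. For a reserved coordinate it is $x_v[e,j]=x_u[e,j]$, with a fixed $u\in\inn(v)\cap W_{e,j}$. For a spare coordinate it says that the coordinate is zero. At a gate, the copying equations are a special case of (\ref{eq:gate}).

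At the variable identified with node $i$, let $y_i\in\KK^J$ be the coordinates reserved for the first edge of row $i$. Let $z_i\in\KK^J$ be those reserved for the last edge of column $i$. Write $y=(y_1,\dots,y_m)$ and $z=(z_1,\dots,z_m)$.

\begin{definition}
A {\em location} is a scope or a single variable. A {\em test} is a homogeneous linear equation in the coordinates of one location. A {\em scheme} consists of a family $M$ and a list of tests. Its equations are the tests, the equations (\ref{eq:gate}) of the gates, and the copying equations of the recursive variables. It {\em computes} a matrix $T\in\KK^{mJ\times mJ}$ if each value of $y$ occurs in exactly one solution, and this solution has $z=Ty$. It is {\em admissible} if $M$ is.
\end{definition}

\begin{property}
\label{pr:copy}
Every $T$ is computed by a scheme whose gate equations are the copying equations.
\end{property}

\begin{proof}
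Test that all spare coordinates are zero, and that $x_u[e,j]=x_v[e,j]$ whenever $u,v\in W_{e,j}$ share a scope. These tests imply the copying equations. Since carriers are connected, their solutions correspond exactly to the choices of one vector in $\KK^J$ for each edge of $H$. The variable at a node of $H$ holds the vectors of all incident edges.

Write $T$ in $J\times J$ blocks $T_{ki}$. At node $(i,k)$, let $\xi$ be the vector on the incoming row edge. Let $\eta$ be the vector on the incoming column edge, or zero if $i=1$. Test that the outgoing row edge, if there is one, carries $\xi$, and that the outgoing column edge carries $\eta+T_{ki}\xi$. Then $y$ can be chosen freely, it determines every edge vector, and $z_k=\sum_iT_{ki}y_i$.
\end{proof}

These schemes need not be admissible, and perturbing one changes the matrix that it computes. However, they compute {\em all} matrices, and so their admissible perturbations compute almost all matrices. This is the main step of the reduction.

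\begin{proposition}
\label{pr:sum}
Every $T\in\KK^{mJ\times mJ}$ is a sum $T'+T''$ of two matrices computed by admissible schemes.
\end{proposition}

\begin{proof}
We first remove the dependencies caused by recursion. Form a graph whose nodes are the coordinates and the constant $0$, with an arc from the left side of each copying equation to its right side. Each node has at most one outgoing arc. Hence every cycle of this graph is directed, and the cycles are disjoint. Such a cycle gives a closed walk in $\Delta$, so it involves only recursive variables. Discard one equation from each cycle. It follows from the other equations on that cycle, which belong to every scheme. The remaining copying equations form a forest, and are therefore linearly independent.

The {\em basic equations} of a scheme are the scalar equations in (\ref{eq:gate}) and the retained copying equations of the recursive variables. Their number is the same for all schemes. Call a scheme {\em regular} if its basic equations, its tests, and the $mJ$ equations that prescribe $y$ form a square nonsingular system in the $D|V|$ coordinates. Every regular scheme computes a matrix.

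Conversely, every matrix is computed by a regular scheme. Start from the scheme of Property~\ref{pr:copy}, whose basic equations are independent. While some test is a linear combination of the basic equations and the other tests, delete it. The solution space does not change, and at the end the basic equations and tests are independent. The projection to $y$ is an isomorphism from the solution space to $\KK^{mJ}$. So exactly $D|V|-mJ$ equations remain, and prescribing $y$ gives a nonsingular system.

The {\em shape} of a scheme records the number of tests at each location. Regular schemes have at most $D|V|$ tests, so they have finitely many shapes. For each such shape $\sigma$, the schemes of shape $\sigma$ form an affine space, with the entries of $M$ and the coefficients of the tests as coordinates. The regular ones form a nonempty open subset $R_\sigma$. By Cramer's rule, the computed matrix is a morphism
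\[
\tau_\sigma:R_\sigma\to\KK^{mJ\times mJ}.
\]
Finitely many images $\tau_\sigma(R_\sigma)$ cover the irreducible space $\KK^{mJ\times mJ}$. Hence one of them is dense. Fix that $\sigma$.

By Property~\ref{pr:generic}, the admissible schemes in $R_\sigma$ form a nonempty open set $R'$, which is dense in $R_\sigma$. By continuity, $\tau_\sigma(R')$ is dense. By Chevalley's theorem it contains a nonempty open set $O$. The nonempty open sets $O$ and $\{T-T'':T''\in O\}$ intersect. This gives $T=T'+T''$ with $T',T''\in O$.
\end{proof}

\subsection{The Dichotomy}

In a binary CSP we assume that every variable occurs in a constraint.

\begin{theorem}
\label{th:sim}
There are an absolute constant $\gamma$ and a computable function $f$ such that the following holds. Let $m\ge2$, and let $P$ be a definitional pattern with $\ctw(P)\ge\gamma m^2\log^3m$. Every binary CSP with $m$ constraints and domains of size at most $d$ can be transformed into an instance of $P$ with the same number of solutions and domains of size at most $f(P)\,d^\gamma$. The transformation takes time $f(P)\,d^{O(1)}$ if it outputs circuits, and $f(P)\,d^{O(r)}$ if it outputs tables, where $r$ is the arity of $P$.
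\end{theorem}

\begin{proof}
The graph $H$ has $m^2+m$ nodes. So the preceding construction applies if $\gamma$ is large enough.

Split each $y_i$ into two halves of length $J/2$, one for each variable of the $i$th constraint of the given CSP. Consider the equations which say that halves belonging to the same variable are equal. At most $mJ$ scalar equations suffice, so they can be written as $Ty=0$ with a square matrix $T$ over $\mathbb{F}_2$. By Proposition~\ref{pr:sum}, there are admissible schemes $\Sigma'$ and $\Sigma''$ that compute matrices with sum $T$. Their coefficients lie in a finite field $\KK_0\subset\KK$.

The selection, the carriers and the two schemes can be found by exhaustive search, since they exist and their properties are decidable. The search depends only on $P$ and on the scopes of the $m\le|V|$ given constraints. Its running time and $|\KK_0|$ are thus bounded by a computable function of $P$.

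Let $E=\KK_0^{\,b}$, where $b\ge1$ is least such that $|E|^{J/2}\ge d$. Encode the values of each given variable by distinct elements of $E^{J/2}$. Linear equations over $\KK_0$ can be applied to unknowns in $E$, one component at a time. Computing a matrix and being functional are rank conditions, so both remain true for unknowns in $E$.

We now define the instance of $P$. A value of $v$ is a pair $(x'_v,x''_v)\in E^D\times E^D$ whose parts pass the tests of $\Sigma'$ and $\Sigma''$, respectively, that are located at $v$. If $v$ is node $i\in[m]$ of $H$, we also require that
\[
y'_i=y''_i,\qquad z'_i+z''_i=0,\qquad\text{$y'_i$ encodes a pair allowed by the $i$th constraint.}
\]
The constraint on a scope $S$ imposes, for each of the two schemes,
\begin{enumerate}
\item the tests located at $S$;
\item the equations of every variable whose definition is $S$; and
\item the linear equations that describe the image of $L_S$.
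\end{enumerate}
Condition 2 makes the constraint functional on its selected marks. By Property~\ref{pr:generic}, condition 3 makes it functional on its unselected marks. So this is an instance of $P$.

Condition 3 follows from the gate equations. Hence a solution of the instance is just a solution of $\Sigma'$ and a solution of $\Sigma''$ that meet the requirements at the nodes $i\in[m]$. Such a pair is determined by its common vector $y$, and $z'+z''=Ty$. A vector $y$ occurs exactly when $Ty=0$ and each $y_i$ encodes an allowed pair. These vectors correspond one to one with the solutions of the given CSP.

Each domain has size at most
\[
|E|^{2D}=\bigl(|E|^{J/2}\bigr)^{4\Lambda}\le\bigl(|\KK_0|^{J/2}d\bigr)^{4\Lambda}.
\]
The constraints are explicit linear systems. They can be written as circuits, or tabulated, within the stated time.
\end{proof}

\begin{theorem}
\label{th:main}
Let $\PP$ be a recursively enumerable class of definitional patterns. Suppose that constraints are given by circuits, or that $\PP$ has bounded arity and they are given by tables. If $\PP$ has bounded closure treewidth, then $\mathrm{CSP}(\PP)$ is solvable in polynomial time. Otherwise it is {\em W[1]}-hard.
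\end{theorem}

\begin{proof}
The first case is Proposition~\ref{pr:algo}. For the second, we reduce from the W[1]-complete problem of finding a clique of size $k\ge3$ in a graph with $d$ vertices. This is a binary CSP with $m=\binom k2$ constraints. Enumerate $\PP$ until a pattern $P$ with $\ctw(P)\ge\gamma m^2\log^3m$ appears, and apply Theorem~\ref{th:sim}. The pattern depends only on $k$, and the exponent of $d$ in the running time does not depend on $k$.
\end{proof}

Thus, if $\mathrm{FPT}\ne\mathrm{W[1]}$, polynomial time and fixed-parameter tractability coincide on these classes. Together with Theorem~\ref{th:main}, the next result shows that making the constraints of triangular systems invertible creates no new tractable class.

\begin{corollary}
Let $P$ be definitional under a selection with no recursive variable. Erasing the unselected marks does not change $\ctw(P)$.
\end{corollary}

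\begin{proof}
We show that $\rho(B)=\kappa(B)$ in both patterns. The separator $Y$ in the proof of Property~\ref{pr:generic} determines $B$ through selected marks, so $\rho(B)\le\kappa(B)$. For the converse, take $D=1$ and an admissible $M$ with $\rank L_B=\kappa(B)$. If $B\subseteq\cl(X)$, then $x_X$ determines $x_B$ on the solutions of (\ref{eq:gate}). Hence $\kappa(B)\le|X|$.
\end{proof}

\section{Beyond Definitional Patterns}
\label{sec:beyond}

We consider two changes to the setting. The first lets several constraints use the same relation. The second lets a variable have two unrelated definitions.

\subsection{Repeated Relation Symbols}

Take a relational signature in which some positions of the relation symbols are marked. A structure is {\em legal} if no two tuples of a relation differ only in one marked position. For example, a partial function is a relation marked in its last position. The pattern $P(\mathbf A)$ of a structure $\mathbf A$ has one scope for each tuple of each relation. The scope is marked on the elements that occur exactly once in the tuple, in a marked position.

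For a class $\mathcal A$, the problem $\mathrm{HOM}(\mathcal A)$ asks whether a given $\mathbf A\in\mathcal A$ has a homomorphism to a given legal structure $\mathbf B$. The parameter is the size of $\mathbf A$. This is the evaluation of Boolean conjunctive queries on databases that satisfy the marks. The {\em core} of $\mathbf A$ is a smallest substructure to which $\mathbf A$ has a homomorphism. Every endomorphism of a core is an automorphism.

\begin{corollary}
Let $\mathcal A$ be a recursively enumerable class of legal structures of bounded arity whose cores have definitional patterns. If these patterns have bounded closure treewidth, then $\mathrm{HOM}(\mathcal A)$ is solvable in polynomial time. Otherwise it is {\em W[1]}-hard.
\end{corollary}

\begin{proof}
Let $\mathbf A'$ be the core of $\mathbf A$. In the bounded case, view $(\mathbf A,\mathbf B)$ as an instance of $P(\mathbf A)$ and run {\tt Closure\_Consistency}. It accepts if a homomorphism exists. Suppose that it accepts. Closures in $P(\mathbf A')$ are contained in closures in $P(\mathbf A)$. So the proof of Proposition~\ref{pr:algo}, applied to a decomposition of $P(\mathbf A')$, gives a homomorphism from $\mathbf A'$, and hence from $\mathbf A$, to $\mathbf B$.

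In the unbounded case, enumerate $\mathcal A$ and use Theorem~\ref{th:sim} to turn a clique problem into an instance of some $P(\mathbf A')$. Let the elements of $\mathbf B$ be the pairs $(v,a)$ with $a$ in the domain of $v$. For each tuple $(v_1,\dots,v_r)$ of a relation of $\mathbf A'$, and each assignment $s$ allowed by its constraint, put $((v_1,s(v_1)),\dots,(v_r,s(v_r)))$ into that relation of $\mathbf B$.

Suppose that two such tuples agree outside a marked position. They come from the same tuple of $\mathbf A'$, because $\mathbf A'$ is legal. They then agree in that position too, either because its variable is repeated or because the constraint is functional on it. So $\mathbf B$ is legal.

A solution of the instance gives homomorphisms $\mathbf A\to\mathbf A'\to\mathbf B$. Conversely, a homomorphism from $\mathbf A$ to $\mathbf B$ restricts to some $h:\mathbf A'\to\mathbf B$. The first component of $h$ is an automorphism $\alpha$ of $\mathbf A'$. Then $h\circ\alpha^{-1}$ has the form $v\mapsto(v,s(v))$, and $s$ is a solution.
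\end{proof}

When there are no marks, this is the theorem of \citet{Gro07}.

\subsection{Two Definitions for a Variable}

Closure treewidth does not describe the tractable classes of arbitrary patterns. We adapt an example of \citet{GM14}.

\begin{proposition}
There is a decidable class of binary patterns, with at most two marks per variable, that has unbounded closure treewidth and is solvable in polynomial time.
\end{proposition}

\begin{proof}
For $n\ge2$, take variables $x_i$ for $i\in[2n]$, and $y_{I,i}$ for each $n$-element set $I\subseteq[2n]$ and $i\in I$. Let $x_i$ determine $y_{I,i}$. For each $I$, arrange the variables $y_{I,i}$ in a cycle in which each determines the next. Add an unmarked scope on every pair of $y$-variables.

All $y$-variables share a bag. The closure of any $n$ variables is contained in the closure of at most $n$ of the $x_i$. This misses the variables $y_{I,i}$ for a set $I$ that avoids their indices. So the closure treewidth exceeds $n$.

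Given an instance, compute each $\tab(\{x_i\})$ and project it onto its $y$-variables. All constraints on $x_i$ are accounted for by this table. Each $y$-variable occurs in $n$ of the $2n$ projected tables, so the weights $1/n$ form a fractional edge cover of total weight $2$. \citet{GM14} proved that the solutions of a CSP with a fractional edge cover of bounded weight can be listed in polynomial time. List the common solutions of the projected tables, and check each against the unmarked constraints.
\end{proof}

\section{Related Work}
\label{sec:related}

We first compare our result with earlier algorithms and lower bounds, and then give the sources of the methods used in the proof.

\subsection{Algorithms for Functional Constraints}

Pivot consistency \citep{Dav95} and variable substitution \citep{ZY11} reduce a binary CSP to a set of variables that determines the rest. \citet{CCGM11} study such root sets for general constraints. A root set of size $k$ gives closure treewidth at most $k$, with a single bag.

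The closest earlier work is \citet{Adl08}, who introduced closure treewidth, proved that bounding it gives tractability, and showed how to approximate it. Causal treewidth \citep{Dar22} exploits functions in probabilistic inference in a related way. The PANDA algorithm \citep{ANS17} handles arbitrary functional dependencies, with an exponent given by a form of submodular width. These results are upper bounds. We know of no published converse to Adler's theorem for functions of several variables.

\subsection{Structural Lower Bounds}

For bounded arity without marks, the dichotomy is due to \citet{GSS01} and \citet{Gro07}. Our treatment of cores is Grohe's. For tables of unbounded arity, \citet{Mar13} characterized fixed-parameter tractability by submodular width under the Exponential Time Hypothesis. Refutations of that hypothesis have recently been announced \citep[see][]{Gas26}, and \citet{Lan26} has proved the same characterization under $\mathrm{FPT}\ne\mathrm{W[1]}$. These theorems bear on binary functional constraints, since the closure of one variable behaves like one table. Their reductions are not designed to respect dependencies on several variables.

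\citet{CK20} and \citet{DMPSS26} give conditional classifications of the single queries that can be answered in linear time under functional dependencies. The latter allow arbitrary dependencies and use clique embeddings that respect them. Our carriers are the analogue, for the selected marks, of the sets in those embeddings and of the colour classes of \citet{GLVV12}. In Example~\ref{eg:had}, every such embedding puts more than half of the clique on one variable, so it cannot certify an exponent above $2$. The class is nevertheless W[1]-hard by Theorem~\ref{th:main}.

\subsection{Flows and Network Coding}

The recursion in Proposition~\ref{pr:linked} follows \citet{RS95}, and its use with covered bags follows \citet{AGG07}. The doubled digraph in Proposition~\ref{pr:menger} adapts the proof of the trek separation theorem \citep{STD10}. Turning concurrent flows into CSP reductions is due to \citet{Mar10}. We obtain the flows by the metric method of \citet{LLR95} and \citet{FHL08}, and route through a random intermediate point as in \citet{VB81}.

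That cycles of definitions can store information is familiar from guessing games \citep{Rii07}. Treating the transfer matrix of a network as a rational function of its coefficients comes from \citet{KM03}. The last step of Proposition~\ref{pr:sum} is the standard fact that every element of a connected algebraic group is a product of two elements of a given dense open set.

\section{Conclusion}
\label{sec:conclusion}

For recursively enumerable classes of definitional patterns, given by circuits or by tables of bounded arity, closure treewidth separates polynomial time from W[1]-hardness. The tractable classes are all solved by substitution followed by local consistency. The hard classes stay hard when definitions are recursive, or when the constraints of a triangular system must be invertible in every argument.

We have not classified arbitrary patterns. Section~\ref{sec:beyond} shows that closure treewidth is the wrong measure once a variable may have two unrelated definitions. The theorem also leaves out recursive definitions with additional marks that are not implied. For such patterns a perturbation may destroy the solutions that the cycles carry, and a different argument is needed.

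\begin{thebibliography}{99}\small

\bibitem[Abo Khamis et~al.(2017)]{ANS17} Abo Khamis, M., Ngo, H.~Q., and Suciu, D. 2017. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In {\em Proc.\ PODS}.

\bibitem[Adler(2008)]{Adl08} Adler, I. 2008. Tree-width and functional dependencies in databases. In {\em Proc.\ PODS}.

\bibitem[Adler et~al.(2007)]{AGG07} Adler, I., Gottlob, G., and Grohe, M. 2007. Hypertree width and related hypergraph invariants. {\em European J.\ Combin.} 28.

\bibitem[Bourgain(1985)]{Bou85} Bourgain, J. 1985. On Lipschitz embedding of finite metric spaces in Hilbert space. {\em Israel J.\ Math.} 52.

\bibitem[Carmeli and Kr\"oll(2020)]{CK20} Carmeli, N. and Kr\"oll, M. 2020. Enumeration complexity of conjunctive queries with functional dependencies. {\em Theory Comput.\ Syst.} 64.

\bibitem[Chen and Dalmau(2005)]{CD05} Chen, H. and Dalmau, V. 2005. Beyond hypertree width: Decomposition methods without decompositions. In {\em Proc.\ CP}.

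\bibitem[Cohen et~al.(2011)]{CCGM11} Cohen, D.~A., Cooper, M.~C., Green, M.~J., and Marx, D. 2011. On guaranteeing polynomially bounded search tree size. In {\em Proc.\ CP}.

\bibitem[Darwiche(2022)]{Dar22} Darwiche, A. 2022. Causal inference using tractable circuits. arXiv:2202.02891.

\bibitem[David(1995)]{Dav95} David, P. 1995. Using pivot consistency to decompose and solve functional CSPs. {\em J.\ Artif.\ Intell.\ Res.} 2.

\bibitem[Deeds et~al.(2026)]{DMPSS26} Deeds, K., Merkl, T.~C., Paul-Pena, D., Seshadhri, C., and Surianarayanan, V. 2026. Lower bounds and linear-time dichotomies for conjunctive queries with functional dependencies and partition constraints. arXiv:2612.07381.

\bibitem[Feige et~al.(2008)]{FHL08} Feige, U., Hajiaghayi, M., and Lee, J.~R. 2008. Improved approximation algorithms for minimum weight vertex separators. {\em SIAM J.\ Comput.} 38.

\bibitem[Gaspers(2026)]{Gas26} Gaspers, S. 2026. A refutation of \#ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.

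\bibitem[Gottlob et~al.(2012)]{GLVV12} Gottlob, G., Lee, S.~T., Valiant, G., and Valiant, P. 2012. Size and treewidth bounds for conjunctive queries. {\em J.\ ACM} 59.

\bibitem[Grohe(2007)]{Gro07} Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. {\em J.\ ACM} 54.

\bibitem[Grohe and Marx(2014)]{GM14} Grohe, M. and Marx, D. 2014. Constraint solving via fractional edge covers. {\em ACM Trans.\ Algorithms} 11.

\bibitem[Grohe et~al.(2001)]{GSS01} Grohe, M., Schwentick, T., and Segoufin, L. 2001. When is the evaluation of conjunctive queries tractable? In {\em Proc.\ STOC}.

\bibitem[Koetter and M\'edard(2003)]{KM03} Koetter, R. and M\'edard, M. 2003. An algebraic approach to network coding. {\em IEEE/ACM Trans.\ Netw.} 11.

\bibitem[Lanzinger(2026)]{Lan26} Lanzinger, M. 2026. FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840.

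\bibitem[Lindstr\"om(1973)]{Lin73} Lindstr\"om, B. 1973. On the vector representations of induced matroids. {\em Bull.\ London Math.\ Soc.} 5.

\bibitem[Linial et~al.(1995)]{LLR95} Linial, N., London, E., and Rabinovich, Y. 1995. The geometry of graphs and some of its algorithmic applications. {\em Combinatorica} 15.

\bibitem[Marx(2010)]{Mar10} Marx, D. 2010. Can you beat treewidth? {\em Theory Comput.} 6.

\bibitem[Marx(2013)]{Mar13} Marx, D. 2013. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. {\em J.\ ACM} 60.

\bibitem[Riis(2007)]{Rii07} Riis, S. 2007. Information flows, graphs and their guessing numbers. {\em Electron.\ J.\ Combin.} 14.

\bibitem[Robertson and Seymour(1995)]{RS95} Robertson, N. and Seymour, P.~D. 1995. Graph minors XIII: The disjoint paths problem. {\em J.\ Combin.\ Theory Ser.\ B} 63.

\bibitem[Seymour(1995)]{Sey95} Seymour, P.~D. 1995. Packing directed circuits fractionally. {\em Combinatorica} 15.

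\bibitem[Sullivant et~al.(2010)]{STD10} Sullivant, S., Talaska, K., and Draisma, J. 2010. Trek separation for Gaussian graphical models. {\em Ann.\ Statist.} 38.

\bibitem[Valiant and Brebner(1981)]{VB81} Valiant, L.~G. and Brebner, G.~J. 1981. Universal schemes for parallel communication. In {\em Proc.\ STOC}.

\bibitem[Zhang and Yap(2011)]{ZY11} Zhang, Y. and Yap, R.~H.~C. 2011. Solving functional constraints by variable substitution. {\em Theory Pract.\ Log.\ Program.} 11. arXiv:1006.3215.

\end{thebibliography}
\end{document}
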